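# When do depth ranks detect an increase in the covariance of functional data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional Kruskal–Wallis for covariance (FKWC) procedure detects changepoints by ranking curves according to their integrated depth in the pooled sample. Its guarantees assume that the change moves the mean rank. We ask whether an increase in the covariance operator has to do so, when the depth integrates halfspace depths in dimension $m$. For Gaussian curves whose covariance operator grows by at least a factor $\sigma^2$, we find a threshold and locate it up to a logarithm. If $\sigma-1\gtrsim(\log m)/m$, the mean rank falls by at least the optimal order $\min(1,\sqrt m\log\sigma)$ (Theorem 3.1). If $\sigma-1\lesssim1/m$, the more variable curves can be ranked as the *more central* ones, or the mean rank may not move at all (Theorem 3.2). This already happens for a real curve and its derivative. Pure changes in scale have no threshold, even with heavy tails, and for $m=1$ we find the sharp constant for small changes (Theorem 3.3). A key step is a multiplicative version of Anderson's inequality (Lemma A.1).

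***Keywords—*** Depth function, Changepoint, Covariance operator, Loewner order, Rank statistics

## 1 Introduction

Motivated by the FKWC changepoint procedure of Ramsay and Chenouri (2021b), we study which changes in variability are visible in depth ranks. The guarantees for that procedure are stated in terms of a jump size $\tau$: the probability that a pre-change curve is deeper than a post-change curve, minus one half. The related $k$-sample test also assumes that such a quantity is non-zero (Ramsay and Chenouri, 2021a). To connect $\tau$ with the covariance operators, Ramsay and Chenouri (2021b, Appendix A.2) use an expansion with uncontrolled remainders. They also assume that if a difference of depths has non-zero mean, then it has non-zero median.

For vectors, the connection is classical (Liu and Singh, 1993; see also Ramsay and Chenouri, 2020). Halfspace depth has convex level sets, so by the inequality of Anderson (1955), enlarging a Gaussian covariance matrix makes the depth stochastically smaller. An *integral* of halfspace depths need not have convex level sets. Anderson's inequality then controls its mean, which does not determine its ranks. Rank tests are known to miss some alternatives; see Gnettner et al. (2024) for depth ranks and Grendar (2026) for the Kruskal–Wallis test. However, a Gaussian covariance that grows in every direction is the kind of alternative for which FKWC was designed. We know of neither a lower bound on $\tau$ nor a counterexample in this setting.

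We provide both. We show that an increase by a factor $1+O((\log m)/m)$ is always detected, and that a factor $1+c/m$ can be missed. The counterexample shows that the mean-to-median assumption fails for smooth Gaussian processes. We then give explicit bounds for pure changes in scale, under arbitrary dependence within a curve.

Section 2 describes the model and the procedure. Section 3 states the results, which are proved in Appendix A.

## 2 Methodology

### 2.1 Preliminary assumptions

Let $X_1,\dots,X_n$ be independent random functions from $[0,1]^d$ to $\mathbb R^p$. Fix $\theta\in(0,1)$. The first $k_1=\lfloor\theta n\rfloor$ functions have law $\nu^1$ and the others have law $\nu^2$. We write $X\sim\nu^1$, $Y\sim\nu^2$ and $\nu=\theta\nu^1+(1-\theta)\nu^2$. Paths are continuous, and continuously differentiable when derivatives are used.

A prime on a random variable denotes an independent copy. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. The constants $c_1,c_2,c_3$, and those implicit in $\lesssim$ and $\gtrsim$, depend only on $\theta$.

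### 2.2 Multivariate functional depth functions

The halfspace depth of $y\in\mathbb R^m$ is $\mathrm{HD}(y,\mu)=\inf_{v\ne0}\mu\{z:\langle v,z\rangle\ge\langle v,y\rangle\}$. Let $(\Omega,Q)$ be a probability space. Let $(x,u)\mapsto x_u\in\mathbb R^m$ be jointly measurable, and continuous and linear in the function $x$. Write $\nu_u$ for the law of $x_u$ under $\nu$. The pooled integrated depth is
$$D(x)=\int_\Omega \mathrm{HD}(x_u,\nu_u)\,dQ(u).$$

FKWC uses $m=p(d+1)$ coordinates. For the multivariate functional halfspace depth (MFHD; Claeskens et al., 2014), $Q$ is Lebesgue measure on $[0,1]^d$ and $x_u=(x(u),\nabla x(u))$. For the random projection depth (Cuevas et al., 2007), $x_u$ collects the inner products of the components of $(x,\nabla x)$ with a direction $u$. Taking $p=d=m=1$ and $x_u=x(u)$ gives the depth of Fraiman and Muniz (2001), up to an additive constant.

### 2.3 Changepoint methodology

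Let $\widehat R_i$ be the rank of $X_i$ by depth, with $\nu$ replaced by the empirical measure. For a single candidate changepoint $r$, the Kruskal–Wallis statistic is
$$\mathcal W(r)=\frac{12}{n(n+1)}\left[\frac1r\Big(\sum_{i\le r}\big(\widehat R_i-\tfrac{n+1}2\big)\Big)^2+\frac1{n-r}\Big(\sum_{i>r}\big(\widehat R_i-\tfrac{n+1}2\big)\Big)^2\right].$$
For independent $X$ and $Y$, define the jump size
$$\tau=\Pr(D(X)>D(Y))+\tfrac12\Pr(D(X)=D(Y))-\tfrac12 .$$
Apart from its sign and the treatment of ties, this is the jump size of Ramsay and Chenouri (2021b). The population counterpart of $\mathcal W(k_1)$ is $12\theta(1-\theta)\tau^2n$. If $Y$ is more variable than $X$, one expects $\tau>0$.

## 3 Theoretical results

### 3.1 The covariance operator increases

**Condition 1.** The function $X$ is centred Gaussian, and $X_u$ has a nonsingular covariance matrix for almost every $u$. Moreover $Y\stackrel d=\sigma(X+Z)$, where $\sigma\ge1$ and $Z$ is centred Gaussian and independent of $X$.

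Thus the covariance operators satisfy $\mathscr K_2\succeq\sigma^2\mathscr K_1$. If the condition holds for $\sigma$, it holds for every smaller factor that is at least one.

**Theorem 3.1.** *There are $c_1,c_2>0$ such that, for all $m\ge2$, if Condition 1 holds with $\sigma\ge1+c_1(\log m)/m$, then*
$$\tau\ge c_2\min(1,\sqrt m\log\sigma).$$
*If $Z=0$, the same bound holds for every $\sigma>1$.*

The bound is uniform over $Q$ and over both covariance operators. Its order cannot be improved. Indeed, if $Z=0$ and every $X_u$ is an invertible linear image of one standard normal vector in $\mathbb R^m$, then $\tau=\Pr(\sigma\chi_m'>\chi_m)-1/2$, which has this order. The next result shows that a restriction on $\sigma$ is needed.

**Theorem 3.2.** *Let $D$ be the MFHD, including derivatives. There is $c_3>0$ such that the following hold for all $p,d\ge1$.*

1. *Some pair $(X,Y)$ satisfies Condition 1 with $\sigma=1+c_3/m$ and has $\tau\le-c_3$.*
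2. *Another such pair has $\tau=0$. For this pair and every $a\in(0,1/2)$,*
$$\max_{an\le r\le(1-a)n}\mathcal W(r)=O_P(1).$$

*In both cases the processes have finite rank and infinitely differentiable paths.*

Let $\sigma_*$ be the infimum of the factors for which Condition 1 forces $\tau>0$. For the MFHD, the two theorems give
$$\frac1m\lesssim\sigma_*-1\lesssim\frac{\log m}m .$$
For a single halfspace depth, by contrast, Anderson's inequality gives $\sigma_*=1$.

**Remark 3.1.** Under Condition 1 with $\sigma>1$, Anderson's inequality applied at each $u$ gives $\mathrm ED(X)>\mathrm ED(Y)$. In part 2 of Theorem 3.2, $D(X)-D(Y)$ therefore has positive mean and median zero.

### 3.2 The change is a pure change in scale

We now drop Gaussianity and restrict only the marginal laws.

**Condition 2.** We have $Y\stackrel d=\sigma X$ with $\sigma>1$. For almost every $u$, $X_u$ is distributed as an invertible linear image of a fixed spherically symmetric vector $\zeta\in\mathbb R^m$. The variable $\log|\zeta_1|$ has a positive log-concave density $f$ on $\mathbb R$.

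This includes Gaussian marginals and Student $t$ marginals with any degrees of freedom. Define
$$H(r)=\theta\Pr(|\zeta_1|\le r)+(1-\theta)\Pr(\sigma|\zeta_1|\le r),$$
$$\delta=\Pr(\sigma|\zeta_1'|>|\zeta_1|)-\tfrac12,\qquad \Delta=\mathrm E\big[H(\sigma|\zeta|)-H(|\zeta|)\big]>0 .$$
Here $\delta$ is the jump size obtained from one coordinate at one point of the domain.

**Theorem 3.3.** *If Condition 2 holds, then*
$$\tau\ge\frac{\Delta^2}{2\delta(1+2\delta)}.$$
*If $m=1$, then $\Delta=\delta$, so $\tau\ge\delta/(2+4\delta)$. For the Fraiman–Muniz depth and any fixed law of $\zeta$ as above, the infimum of $\tau/\delta$ over all processes satisfying Condition 2 tends to $1/2$ as $\sigma\downarrow1$.*

For small changes, integrating over the domain can therefore lose half of the pointwise jump size, but no more.

**Remark 3.2.** The bounds on $\tau$ apply to any arrangement of two regimes, including an epidemic change, with $\theta$ the total proportion of the less variable one. They do not cover integrals of simplicial depth. We do not know whether the logarithm in Theorem 3.1 is needed, or whether a reversal can occur for $m=1$. Theorem 3.2 is a worst-case statement, and we make no claim that $c_3$ is large.

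## A Proofs

### A.1 Preliminary lemmas

Under Condition 1, set
$$z_u(x)=\mathrm{Cov}(Y_u)^{-1/2}x_u,\qquad G(x)=\int e^{-|z_u(x)|^2/2}\,dQ(u).$$
Anderson's inequality and its refinement by Pinelis (2022) bound a ratio of expectations. To compare ranks, we need the expectation of the ratio.

**Lemma A.1.** *Let $X$ be any centred Gaussian function with $\mathrm{Cov}(z_u(X))\preceq I$ for almost every $u$. Then, for every fixed function $x$,*
$$\mathrm E\,\frac{G(X+x)}{G(X)}\le1,\qquad\text{and}\qquad\mathrm{Var}\log G(X)\le m .$$

*Proof.* Truncating a Gaussian series for $X$ preserves the hypothesis, and $G$ is positive and continuous. By Fatou's lemma, we may therefore assume that $z_u(X)=A_u\xi$, with $\xi$ standard normal in $\mathbb R^N$ and $\|A_u\|\le1$. Put
$$q(\xi)=\frac{e^{-|\xi|^2/2}}{G(X)}=\Big(\int e^{\xi^\top(I-A_u^\top A_u)\xi/2}\,dQ(u)\Big)^{-1}.$$
Mixtures of log-convex functions are log-convex by Hölder's inequality. Hence $q$ is even and log-concave.

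The Prékopa–Leindler inequality (Prékopa, 1973) states that $\int f_0\ge(\int f_+\int f_-)^{1/2}$ whenever nonnegative functions satisfy $f_0(\frac{a+b}2)\ge(f_+(a)f_-(b))^{1/2}$ for all $a,b$. By log-concavity, it applies to
$$f_0(\xi)=q(\xi)e^{-|A_u\xi|^2/2},\qquad f_\pm(\xi)=q(\xi)e^{-|A_u\xi\pm z_u(x)|^2/2}.$$
Evenness gives $\int f_+=\int f_-$, so $\int f_+\le\int f_0$. Integrating over $u$ proves the first claim.

Next, $-\nabla_\xi\log G$ is the average of $A_u^\top A_u\xi$ with weights proportional to $e^{-|A_u\xi|^2/2}dQ(u)$. These weights decrease with $|A_u\xi|$, so $|\nabla_\xi\log G|^2\le\int|A_u\xi|^2dQ$. The right side has mean at most $m$. The Gaussian Poincaré inequality, $\mathrm{Var}\,h(\xi)\le\mathrm E|\nabla h(\xi)|^2$, gives the second claim. ∎

**Lemma A.2.** *Let $\mu=\theta N(0,\Sigma_1)+(1-\theta)N(0,\Sigma_2)$, where $0\prec\sigma^2\Sigma_1\preceq\Sigma_2$ and $\sigma\geq 1$. Let $r=|\Sigma_2^{-1/2}y|$ and $b=-8\log(1-\theta)$. Then*
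$$(1-\theta)\bar\Phi(r)\le \mathrm{HD}(y,\mu)\le\theta\bar\Phi(\sigma r)+(1-\theta)\bar\Phi(r),$$
*and for $1/2\le\lambda\le1$,*
$$\mathrm{HD}(\lambda y,\mu)\ge e^{(1-\lambda^2)(r^2-b)_+/2}\,\mathrm{HD}(y,\mu).$$

*Proof.* With $a_i=\langle v,y\rangle/(v^\top\Sigma_iv)^{1/2}$, we have
$$\mathrm{HD}(\lambda y,\mu)=\min_{v\neq 0:\ \langle v,y\rangle\ge0}\big[\theta\bar\Phi(\lambda a_1)+(1-\theta)\bar\Phi(\lambda a_2)\big].\tag{A.1}$$
The first claim follows from $a_1\ge\sigma a_2$ and $\max_va_2=r$.

For the second, take a minimizing $v$, and recall that $e^{a^2/2}\bar\Phi(a)$ is decreasing. Then
$$(1-\theta)\bar\Phi(\lambda a_2)\le\bar\Phi(\lambda r)\le e^{-\lambda^2(r^2-a_2^2)/2}\bar\Phi(\lambda a_2),$$
so $a_1^2\ge a_2^2\ge(r^2-b)_+$. Now use $\bar\Phi(\lambda a_i)\ge e^{(1-\lambda^2)a_i^2/2}\bar\Phi(a_i)$ in (A.1). ∎

The second part of the next lemma is a weighted form of the Motzkin–Straus (1965) inequality. Its proof is the random ordering argument for the Caro–Wei bound (see Alon and Spencer, 2016).

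**Lemma A.3.** *Let $A\le B$ be bounded random variables, let $I=(A,B)$, and put*
$$\tau_I=\Pr(B>A')+\tfrac12\Pr(B=A')-\tfrac12.$$
*Then*
$$\Pr(I\cap I'\ne\emptyset)\le2\tau_I\le\Pr([A,B]\cap[A',B']\ne\emptyset).$$
*If every family of pairwise disjoint possible values of $I$ satisfies $\sum_j|I_j|^2\le M$, then $2\tau_I\ge(\mathrm E|I|)^2/M$.*

*Proof.* Let $s(a,b)=\mathbf 1\{a>b\}+\frac12\mathbf 1\{a=b\}$. Then $2\tau_I=\mathrm E[s(B,A')+s(B',A)-1]$. The integrand lies in $[0,1]$, because $s(A,A')+s(A',A)=1$. It equals one when the open intervals meet, and zero when the closed intervals are disjoint.

Now draw independent copies $I_1,I_2,\dots$, and keep those that meet no earlier copy. The kept intervals are disjoint. With $\pi(I)=\Pr(I\cap I'\ne\emptyset\mid I)$ and $0/0=0$, it follows that
$$M\ge\sum_{j\ge1}\mathrm E\big[|I|^2(1-\pi(I))^{j-1}\big]=\mathrm E\frac{|I|^2}{\pi(I)}\ge\frac{(\mathrm E|I|)^2}{\mathrm E\pi(I)}.\qquad∎$$

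### A.2 Proof of Theorem 3.1

We spend half of the increase in scale on producing a jump, and the other half on absorbing $Z$. Until the last step, $m\ge m_0$, where $m_0$ is large and depends only on $\theta$. Put
$$t=\min\{(1-\sigma^{-2})/2,\ m^{-1/2}\},\qquad Y_j=\sqrt{1-jt}\;Y\quad(j=1,2).$$
Note that $t\sqrt m\gtrsim\min(1,\sqrt m\log\sigma)$.

*Step 1: shrinking a curve raises its depth.* We have $\varphi(r)/(1+r)\le\bar\Phi(r)\le e^{-r^2/2}$. Apply Lemma A.2, and for the lower bound discard the $u$ with $|z_u|^2>4m$. This gives
$$\frac{1-\theta}{16\sqrt m}\,G(x)\le D(x)\le G(x)\qquad\text{whenever }G(x)\ge e^{-m}/2.\tag{A.2}$$

Let $\beta=e^{-7}$, and let $\mathcal E$ be the event that
$$Q\{u:|z_u(Y)|^2\le2m\}\ge\tfrac12\quad\text{and}\quad Q\{u:|z_u(Y)|^2<\beta m\}\le e^{-2m}.$$
Each $|z_u(Y)|^2$ is $\chi^2_m$. The Markov and Chernoff inequalities give
$$\Pr(\mathcal E^c)\le2(2/e)^{m/2}+e^{2m}(\beta e)^{m/2}\le1/m .$$

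On $\mathcal E$ we have $G(Y_1)\ge G(Y)\ge e^{-m}/2$. By (A.2), the $u$ with $|z_u(Y)|^2<\beta m$ then contribute at most half of $D(Y)$, and at most half of $G(Y_1)$. At every other $u$, passing from $Y$ to $Y_1$ multiplies the halfspace depth by at least $e^{\beta mt/4}$, by Lemma A.2. Passing from $Y_1$ to $Y_2$ does the same to the integrand of $G$. Neither integrand decreases anywhere. Since $(1+e^{a})/2\ge e^{a/2}$, we obtain, with $\kappa=\beta/8$,
$$D(Y_1)\ge e^{\kappa mt}D(Y),\qquad G(Y_2)\ge e^{\kappa mt}G(Y_1)\qquad\text{on }\mathcal E.\tag{A.3}$$

*Step 2: the jump between $Y_1$ and $Y$.* Apply Lemma A.1 to $Y$, together with Chebyshev's inequality and (A.2). With probability at least $1/2$, the event $\mathcal E$ holds and $\log D(Y)$ lies in a fixed interval of length $5\sqrt m$.

Split that interval into $N\le6/(\kappa t\sqrt m)$ cells of length less than $\kappa mt$. By Cauchy–Schwarz, two independent copies both satisfy $\mathcal E$ and fall in the same cell with probability at least $1/(4N)$. By (A.3), their intervals $I=(D(Y),D(Y_1))$ then meet. Lemma A.3 gives
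$$\tau_I\ge\kappa t\sqrt m/48.\tag{A.4}$$
If $Z=0$, take $X=Y/\sigma$. Then $D(X)\ge D(Y_1)$, so $\tau\ge\tau_I$.

*Step 3: absorbing $Z$.* Since $1-2t\ge\sigma^{-2}$, we can couple $X$ and $Y$ so that $Y_2=X+\tilde Z$, with $\tilde Z$ independent of $X$. By Lemma A.1 and Markov's inequality, $G(X)\ge G(Y_2)/m$ with probability at least $1-1/m$.

For $c_1\ge8/\kappa$, the assumption on $\sigma$ gives $\kappa mt\ge2\log m$. Hence, with probability at least $1-2/m$, the event $\mathcal E$ holds and $G(X)\ge mG(Y_1)$. In that case (A.2) gives $D(X)\ge D(Y_1)$. Comparing both with an independent copy of $D(Y)$ yields
$$\tau\ge\tau_I-2/m\ge\kappa t\sqrt m/96,$$
where the last inequality uses (A.4) and $\kappa t\sqrt m\ge2(\log m)/\sqrt m$.

*Step 4: the case $2\le m<m_0$.* Let $A(x)=\int\bar\Phi(|z_u(x)|)dQ$. Lemma A.2 gives
$$D(X)\ge(1-\theta)A(X),\qquad D(Y)\le(1-\theta)A(Y)+A(\sigma Y).$$
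Both $\mathrm E[1/2-A(X)]\le\sqrt m/\sigma$ and $\mathrm EA(\sigma Y)=\mathrm E\bar\Phi(\sigma\chi_m)$ tend to zero as $\sigma\to\infty$. By Markov's inequality, $Q\{|z_u(Y)|\ge0.1\}\ge1/2$ with probability at least $0.99$, and then $A(Y)\le1/4+\bar\Phi(0.1)/2<1/2$. Thus $\tau\ge1/4$ once $\sigma$ exceeds a constant depending only on $\theta$. We ensure this by enlarging $c_1$.

Finally, if $Z=0$, apply Theorem 3.3, which is proved independently below. For $m<m_0$ we have $\Delta\ge\theta\Pr(|\zeta|<|\zeta_1'|\le\sigma|\zeta|)\gtrsim\min(1,\log\sigma)$, while $\delta\lesssim\min(1,\log\sigma)$. ∎

### A.3 Proof of Theorem 3.2

We first produce a reversal for a function of a Gaussian vector, and then realize that function as a limit of depths. Let $\xi$ be standard normal in $\mathbb R^k$. There are two cases:

- **Case I:** $k=m\ge2$, $a=1$ and $F(x)=\bar\Phi(|x|)$.
- **Case II:** $k$ is a large absolute constant, $a=2$ and $F(x)=e^{-|x|^2/2}$.

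Case I handles each fixed $m$, and Case II handles $m\to\infty$. In both cases, set
$$\bar F(\xi)=\mathrm E[F(\xi)\mid\xi_1,\dots,\xi_a],\qquad S=F(\xi)+w\bar F(\xi),\qquad J=\mathrm E[g(S)\,\partial_{11}F(\xi)],$$
where $w>0$ and $g$ is the density of $S$. We will use the formula of Craig (1991),
$$\bar\Phi(r)=\frac1\pi\int_0^{\pi/2}e^{-r^2/(2\sin^2\alpha)}\,d\alpha,\qquad r\ge0.\tag{A.5}$$

**Lemma A.4.** *In Case I, $g\in L^4$ and $J>0$ for all sufficiently small $w>0$.*

*Proof.* Rescaling $S$ preserves both claims. We may thus work with
$$S_\varepsilon=(1-\varepsilon)F(\xi)+\varepsilon V(\xi_1),\qquad V=\bar F/(2\bar F(0)),\qquad 0\le\varepsilon\le1/2 .$$
The function $V$ is Lipschitz and $V(0)=1/2$. By (A.5), it is a positive mixture of the functions $e^{-\lambda x^2/2}$ with $\lambda\ge1$. We show that $J(0)=0$ and $J'(0)>0$. In this proof, primes denote derivatives.

Write $\xi=r\omega$ with $|\omega|=1$. The variable $v=S_0=\bar\Phi(r)$ is independent of $\omega$. It has density $g_0(v)=Cr^{m-1}$ on $(0,1/2)$, where $C>0$ depends on $m$. Also
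$$\partial_{11}F=\varphi(r)\big[\omega_1^2r-(1-\omega_1^2)/r\big].$$
Put $\psi_0^\omega(v)=g_0(v)\partial_{11}F(r\omega)$. Its average over $\omega$ is
$$\psi_0(v)=\frac Cm\varphi(r)\big[r^m-(m-1)r^{m-2}\big].$$
Since $d/dv=-\varphi(r)^{-1}d/dr$, both $\psi_0^\omega/\varphi(r)$ and $(\psi_0^\omega)'$ are polynomials in $r$, with coefficients bounded in $\omega$. Moreover,
$$J(0)=\int g_0\psi_0\,dv=\frac{C^2}{2\pi m}\int_0^\infty\big(r^{2m-1}-(m-1)r^{2m-3}\big)e^{-r^2}dr=0 .$$

*Differentiability.* Fix $\omega$ with $\omega_1\ne0$. Then $S_\varepsilon=T(v)$ for an increasing bijection $T$ of $(0,1/2)$ satisfying
$$T'\ge1-\varepsilon,\qquad |T(v)-v|\le\varepsilon,\qquad |T'-1|=O(\varepsilon/\varphi(r)).$$
Let $g_\varepsilon^\omega=(g_0/T')\circ T^{-1}$ and $\psi^\omega_\varepsilon=(\psi_0^\omega/T')\circ T^{-1}$. Let $g_\varepsilon$ and $\psi_\varepsilon$ be their averages over $\omega$. Then $g_\varepsilon$ is the density of $S_\varepsilon$, and $J(\varepsilon)=\int g_\varepsilon\psi_\varepsilon$.

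A change of variables gives $\|g_\varepsilon\|_j\le\|g_0\|_j/(1-\varepsilon)<\infty$ for $j=2,4$. Since $g_\varepsilon\to g_0$ weakly, this bound on the norms implies convergence in $L^2$. At $y=T(v)$,
$$|\psi_\varepsilon^\omega(y)-\psi_0^\omega(y)|\le|\psi_0^\omega(v)|\frac{|T'(v)-1|}{T'(v)}+\int_{x\in(0,1/2),\,|x-y|\le\varepsilon}|(\psi_0^\omega)'(x)|\,dx .$$
Both terms have $L^2(dy)$ norm $O(\varepsilon)$, uniformly in $\omega$. This follows from a change of variables for the first, and from Young's convolution inequality for the second. Hence $\int(g_\varepsilon-g_0)(\psi_\varepsilon-\psi_0)=o(\varepsilon)$, and
$$J(\varepsilon)=\mathrm E[\psi_0(S_\varepsilon)-\psi_0(S_0)]+\mathrm E\big[\partial_{11}F\,(g_0(S_\varepsilon)-g_0(S_0))\big]+o(\varepsilon).$$

Any point between $S_0$ and $S_\varepsilon$ is at least $S_0/2$. It therefore equals $\bar\Phi(\tilde r)$ with $\tilde r\le r+1$ and $\varphi(r)/\varphi(\tilde r)=O(1+r)$. The two integrands, divided by $\varepsilon$, are thus bounded by a polynomial in $r$ times $1+1/r$. This bound is integrable because $m\ge2$. Dominated convergence gives $J'(0)=\mathrm E[\Lambda\,(V-F)]$, where $\Lambda=\psi_0'(v)+g_0'(v)\partial_{11}F$. Explicitly,
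$$\frac mC\Lambda=r^{m+1}-(2m-1)r^{m-1}+(m-1)(m-2)r^{m-3}+m(m-1)\big[(1-\omega_1^2)r^{m-3}-\omega_1^2r^{m-1}\big].$$
Integration by parts gives $\mathrm E[\Lambda F]=\int v\,(g_0\psi_0)'dv=-J(0)=0$.

*The sign.* By Fubini's theorem, it now suffices to prove $\mathrm E[\Lambda V]>0$ for $V(x)=e^{-\lambda x^2/2}$ with $\lambda\ge1$. Write $x=\xi_1$ and $\langle h\rangle=\mathrm E[r^{m-3}h]$. Integration by parts, first in $r$ and then on the sphere, gives the identities
$$\mathrm E[r^{j+2}h]=\mathrm E\big[r^j((j+m)h+r\partial_rh)\big]\quad(j>-m),$$
$$m\langle\omega_1^2V\rangle=\langle V+(1-\omega_1^2)xV'\rangle .$$
By the first identity, the first three terms of $(m/C)\Lambda$ contribute
$$\langle x^2V''+(2m-2)xV'+(m-1)(m-2)V\rangle,$$
and the last term contributes $m(m-1)\langle V-(2m-2)\omega_1^2V-\omega_1^2xV'\rangle$. Adding these and using the second identity, we find
$$\frac mC\,\mathrm E[\Lambda V]=\langle x^2V''\rangle-(m-1)(m-2)\big\langle(2-\omega_1^2)\,xV'\big\rangle .$$
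Since $xV'\le0$, this is at least $\langle x^2V''\rangle=\lambda(\lambda\langle x^4V\rangle-\langle x^2V\rangle)$. Finally, Gaussian integration by parts in $x$ gives
$$(1+\lambda)\langle x^4V\rangle=\big\langle x^2V\,(3+(m-3)\omega_1^2)\big\rangle>2\langle x^2V\rangle .$$
As $\lambda/(1+\lambda)\ge1/2$, we conclude that $\langle x^2V''\rangle>0$. ∎

**Lemma A.5.** *In Case II, there are $k$ and $w$ for which $g$ is bounded and $J>0$.*

*Proof.* The variable $U=(\xi_1^2+\xi_2^2)/2$ is standard exponential. It is independent of $\Gamma=|\xi|^2/2-U$, which has the gamma density $p_b$ with shape $b=k/2-1$. Write $w2^{-b}=e^{-K}$ and $v=e^{K-\Gamma}$. Then $S=e^{-K}(1+v)e^{-U}$, so $g\le e^K$.

We have $\partial_{11}F=(\xi_1^2-1)Sv/(1+v)$. By symmetry, $\xi_1^2$ may be replaced by $U$ in $J$. Also, $Sg(S)$ is the density of $\log S'$ evaluated at $\log S$. Conditioning on $(v,v')$ therefore gives
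$$J=\mathrm E\Big[\frac v{1+v}\,h\Big(\log\frac{1+v}{1+v'}\Big)\Big],\qquad h(y)=\int_{y_+}^\infty(x-1)e^{y-2x}dx=\tfrac12e^{-|y|}\big(y_+-\tfrac12\big).$$

Fix $\lambda\in(0,1/2)$, take $K=(b-1)/(1+\lambda)$, and let $b\to\infty$. Then $v'\to0$ in probability. The density of $v$ divided by $p_b(K)$ converges to $v^{-1-\lambda}$. By log-concavity of $p_b$, it is also bounded by $v^{-1-\lambda}$. Since $h$ is bounded and continuous, dominated convergence gives
$$\frac J{p_b(K)}\longrightarrow\frac12\int_0^\infty v^{-\lambda}\,\frac{\log(1+v)-1/2}{(1+v)^2}\,dv .$$
This tends to $1/4$ as $\lambda\downarrow0$. Choose $\lambda$ small and then $b$ large. ∎

Let $P_s$ denote convolution with the $N(0,s)$ law in the first coordinate.

**Lemma A.6.** *In either case, suppose that $g\in L^4$, $J>0$ and $\|F_s-F\|_\infty=O(s)$ as $s\downarrow0$. Then there are $s,\eta>0$ such that*
$$\Pr\big(S+\eta P_sF_s(\xi)>S'+\eta F_s(\xi')\big)>\tfrac12.\tag{A.6}$$

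*Proof.* For bounded functions $B_0,B_1$ of $\xi$, we claim that
$$\Pr(S+\eta B_1>S'+\eta B_0')=\tfrac12+\eta\,\mathrm E[g(S)(B_1-B_0)]+o(\eta).\tag{A.7}$$
Suppose first that they take finitely many values. Let $g_i$ be the subdensity of $S$ on $\{B_1=i\}$, and $\tilde g_j$ its subdensity on $\{B_0=j\}$. These lie in $L^2$. The subdensity of $S'-S$ on $\{B_1=i,B_0'=j\}$ is therefore continuous, with value $\int g_i\tilde g_j$ at zero. Summing $\eta(i-j)\int g_i\tilde g_j$ gives (A.7). The general case follows by bounding $B_0$ and $B_1$ above and below by simple functions.

Let $q$ be the product of $g(S)$ and the standard normal density on $\mathbb R^k$. Then $\int q=\int g^2$ and $\int q^3\le\int g^4$. With $B_1=P_sF_s$ and $B_0=F_s$, the coefficient of $\eta$ in (A.7) equals
$$\int q\,(P_sF-F)+\int(F_s-F)(P_sq-q).$$
The second term is $o(s)$, because $P_sq\to q$ in $L^1$. The weak derivative $\partial_{11}F$ lies in $L^{3/2}$, since its only possible singularity is $O(1/|x|)$ and $k\ge2$. Thus $(P_sF-F)/s\to\partial_{11}F/2$ in $L^{3/2}$, and the first term is $sJ/2+o(s)$. Choose $s$ small and then $\eta$ small. ∎

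*Proof of Theorem 3.2. Step 1: smooth processes with prescribed depths.* Divide $[0,1]^d$ into finitely many slabs, of volumes $w_j$. Choose smooth functions $\gamma_j$ that are positive inside slab $j$ and zero outside it. Given jointly Gaussian vectors $U_j=(\alpha_j,\beta_j)\in\mathbb R^p\times\mathbb R^{p\times d}=\mathbb R^m$, put
$$X(u)=\sum_j\gamma_j(u)(\alpha_j+\beta_ju).$$
Construct $Z$ in the same way from noise vectors, and let $Y\stackrel d=\sigma(X+Z)$. Inside slab $j$, the vector $(X(u),\nabla X(u))$ is an invertible linear image of $U_j$. By affine invariance,
$$D(X)=\sum_jw_j\mathrm{HD}(U_j,\mu_j),$$
where $\mu_j$ is the pooled law of the $j$th vector. The analogous formulas hold for $D(Y)$ and for the sample depths.

We use $N$ equal slabs of each of three types, with total volumes proportional to $1$, $w$ and $\eta$.

- In types 1 and 3, the first $k$ coordinates of $U_j$ equal $\xi$.
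- In type 2, the first $a$ coordinates equal $\xi_1,\dots,\xi_a$.
- All remaining coordinates are standard normal, independent of each other and of $\xi$.
- The noise consists of independent $N(0,s)$ variables in the first coordinate of each type 3 slab, and is zero elsewhere.

Every $U_j$ is $N(0,I_m)$, so Condition 1 holds. As $N\to\infty$, the law of large numbers replaces each depth by its conditional expectation given $\xi$. When $\sigma=1$, the pooled laws are $\mu^0$ for types 1 and 2 and $\mu^s$ for type 3, where
$$\mu^s=\theta N(0,I)+(1-\theta)N(0,I+se_1e_1^\top).$$
For $\sigma>1$, (A.1) shows that the depths of both $y$ and $\sigma y$ in the corresponding pooled law lie between
$$\mathrm{HD}(\sigma y,\mu^s)\quad\text{and}\quad \mathrm{HD}(y/\sigma,\mu^s).\tag{A.8}$$

*Step 2: fixed $m$.* Use Case I with $F_s=\mathrm{HD}(\cdot,\mu^s)$. Then
$$F(x)\le F_s(x)\le F(x/\sqrt{1+s}),\tag{A.9}$$
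so $\|F_s-F\|_\infty=O(s)$. Choose $w,s,\eta$ by Lemmas A.4 and A.6. Let $N\to\infty$ and then $\sigma\downarrow1$. Up to a common factor, $D(Y)$ and $D(X)$ converge to the two variables compared in (A.6). By the portmanteau theorem, $\tau<0$ for some $\sigma>1$ and some finite $N$.

*Step 3: large $m$.* Use Case II, with $k$ and $w$ from Lemma A.5. Let $x\in\mathbb R^k$, $y\in\mathbb R^{m-k}$ and $\rho=|y|$. We claim that, as $\rho\to\infty$,
$$1\ge\frac{\mathrm{HD}((x,y),\mu^s)}{\bar\Phi(\rho)}\longrightarrow F_s(x):=\min_{v\in\mathbb R^k}e^{|v|^2/2-\langle x,v\rangle}\big(\theta+(1-\theta)e^{sv_1^2/2}\big),\tag{A.10}$$
uniformly in $m$ and locally uniformly in $x$.

Indeed, for large $\rho$ it suffices to consider the directions $(v,y)$ in (A.1). For these,
$$a_1=\frac{\rho+\langle x,v\rangle/\rho}{(1+|v|^2/\rho^2)^{1/2}},$$
and $a_2$ is the same with $|v|^2+sv_1^2$ in place of $|v|^2$. The choice $v=0$ gives the bound by one. If $|v|>3|x|$ and $\rho^2\ge3|x|^2$, then $a_1,a_2<\rho$, so such $v$ can be ignored. For bounded $v$, the claim follows from $\bar\Phi(\rho+c/\rho)/\bar\Phi(\rho)\to e^{-c}$, which holds locally uniformly in $c$. This $F_s$ also satisfies (A.9), so Lemma A.6 supplies $s$ and $\eta$, independently of $m$.

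Let $\zeta$ be standard normal in $\mathbb R^{m-k}$. By (A.5),
$$c_m(\lambda):=\mathrm E\bar\Phi(\lambda|\zeta|)=\frac1\pi\int_0^{\pi/2}(1+\lambda^2/\sin^2\alpha)^{-(m-k)/2}d\alpha .$$
Thus $c_m(1)\ge3^{-m/2}/4$, and $c_m(\lambda_m)/c_m(1)\to1$ whenever $\lambda_m=1+o(1/m)$. For fixed $R$, the probability $\Pr(|\zeta|\le R)$ decays faster than exponentially in $m$. Consequently (A.10) gives
$$\mathrm E\,\mathrm{HD}(\lambda_m(x,\zeta),\mu^s)/c_m(1)\to F_s(x),$$
and the left side is bounded uniformly in $x$.

Now take any $\sigma_m=1+o(1/m)$ with $\sigma_m\geq1$, and let first $N$ and then $m$ tend to infinity. By (A.8) and bounded convergence, the normalized depths again converge to the two variables in (A.6). The resulting gap above $1/2$ does not depend on the sequence $\sigma_m$.

Hence there is $c>0$ such that, for all large $m$, the choice $\sigma=1+c/m$ gives $\tau\le-c$ for some $N$. Otherwise, failures for $c=1/j$ along a sequence $m_j\to\infty$ would contradict the preceding limit. Step 2 covers the finitely many remaining $m$. This proves part 1.

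*Step 4: part 2.* Fix the processes $X$ and $Z$ from part 1. We first show that, for every $\sigma\geq1$, both depths have densities in $L^2$. Constants in this step may depend on the processes.

Standardize the slab vectors of either curve by their post-change covariances. They can then be written as $\rho A_j\omega$, where $\rho\omega$ is the polar form of a finite-dimensional standard normal vector and $\|A_j\|\le1$. After removing the common kernel of the $A_j$, the sum $\sum_j|A_j\omega|$ is bounded below on the sphere.

Apply (A.1) with $\lambda=\rho$. By the upper bound in Lemma A.2, a minimizing direction has $a_2\le|A_j\omega|\le a_1$. The finitely many covariance matrices are nonsingular, so $a_2\ge ca_1$ for some $c>0$. Evaluating (A.1) at this direction for larger $\rho$ shows that $-\partial_\rho D\ge c'\varphi(\rho)$ almost everywhere. Given $\omega$, the depth therefore has a density with squared $L^2$ norm at most $\int p_\chi^2/(c'\varphi)<\infty$, where $p_\chi$ is the density of $\rho$. Averaging over $\omega$ proves the claim. In particular, by Cauchy–Schwarz,
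$$\Pr(|D(X_i)-D(X_j)|\le y)=O(y),\qquad i\ne j.\tag{A.11}$$

There are thus no ties, and $\tau$ is continuous in $\sigma$. It is negative at the value used in part 1, and positive for large $\sigma$ by Theorem 3.1. Choose an intermediate $\sigma$ with $\tau=0$.

Halfspaces form a Vapnik–Chervonenkis class, so the sample depth differs from $D$ by $O_P(n^{-1/2})$, uniformly over the observations. Let $R_i$ be the ranks computed with $D$. By (A.11), $\sum_i|\widehat R_i-R_i|=O_P(n^{3/2})$.

Let $\Psi$ be the distribution function of $D$ under $\nu$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to each segment, gives $R_i=n\Psi(D(X_i))+O_P(n^{1/2})$ uniformly in $i$. Since $\tau=0$, the independent variables $\Psi(D(X_i))$ all have mean $1/2$. Kolmogorov's maximal inequality now gives
$$\max_{r\le n}\Big|\sum_{i\le r}\big(\widehat R_i-\tfrac{n+1}2\big)\Big|=O_P(n^{3/2}),$$
which proves part 2. ∎

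### A.4 Proof of Theorem 3.3

Let $\zeta_u$ be the standardized version of $X_u$, so that $\zeta_u\stackrel d=\zeta$. By spherical symmetry, $\mathrm{HD}(X_u,\nu_u)=(1-H(|\zeta_u|))/2$. Put
$$A=\int H(|\zeta_u|)\,dQ,\qquad B=\int H(\sigma|\zeta_u|)\,dQ,\qquad I=(A,B).$$
Then $\tau=\tau_I$ and $\mathrm E|I|=\Delta$. When $m=1$, the definition of $H$ gives $\Delta=\theta\delta+(1-\theta)\delta=\delta$.

*The lower bound.* Let $\varepsilon=\log\sigma$, and define $T$ on $[0,1]$ by $T(H(r))=H(\sigma r)$ and $T(1)=1$. Its derivative at $H(e^z)$ is
$$\frac{\theta f(z+\varepsilon)/f(z)+1-\theta}{\theta+(1-\theta)f(z-\varepsilon)/f(z)}.$$
This is nonincreasing in $z$, because $f$ is log-concave. Hence $T$ is concave, and Jensen's inequality gives $B\le T(A)$.

The function $h(a)=T(a)-a$ is nonnegative and concave, so its maximum satisfies $h_*\le2\int_0^1h$. Let $L=\log|\zeta_1|-\log|\zeta_1'|$. This variable is symmetric and log-concave, and $\delta=\Pr(0<L\le\varepsilon)$. The integral $\int_0^1h$ is a weighted average of $\Pr(j\varepsilon<L\le(j+1)\varepsilon)$ over $j=-1,0,1$. It is therefore at most $\delta$.

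Consider disjoint intervals $(a_j,b_j)$ with lengths $l_j\le h(a_j)$. Concavity gives
$$\sum_jl_j^2\le\sum_jl_jh(a_j)\le\int_0^1h+\frac12\sum_jl_j\big(h(a_j)-h(b_j)\big)_+\le\delta+\frac{h_*^2}2\le\delta+2\delta^2 .$$
Here we used that $l_j\le h_*$ and that the total decrease of $h$ is at most $h_*$. The lower bound follows from Lemma A.3.

*Sharpness.* Let $m=1$, and fix $\beta>0$ and $R>1$. Divide $\mathbb R$ into consecutive cells $C_j$ of length $(1+\beta)\varepsilon$. Let $p_j=\int_{C_j}f$, and let $q_j$ be the quantile function of $f$ conditioned on $C_j$.

Independently draw an index $j$ with probability $p_j$, a uniform variable $U$ on $[0,1]$, and a random sign. Set
$$X(u)=\pm\exp\big\{q_j\big(2\,\mathrm{dist}(u+U,\mathbb Z)\big)\big\}.$$
This process is continuous, and each $X(u)$ has the law of $\zeta$. Given $j$, the endpoints of $I$ are the constants
$$A_j=\frac1{p_j}\int_{C_j}H(e^z)f(z)\,dz,\qquad B_j=\frac1{p_j}\int_{C_j}H(e^{z+\varepsilon})f(z)\,dz .$$

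We always have $B_j<A_{j+2}$. On a neighbourhood of $[-R,R]$, both $f$ and the derivative of $z\mapsto H(e^z)$ are positive and uniformly continuous. For cells in $[-R,R]$, the difference $A_{j+1}-B_j$ therefore equals that derivative times $\beta\varepsilon$, up to a uniform $o(\varepsilon)$. It is thus positive for small $\varepsilon$.

By Cauchy–Schwarz, $p_j^2\le(1+\beta)\varepsilon\int_{C_j}f^2$. The upper bound in Lemma A.3 now gives
$$2\tau\le(1+\beta)\varepsilon\Big(\int f^2+2\int_{|z|>R-1}f^2\Big).$$
Finally, $\delta\sim\varepsilon\int f^2$ as $\varepsilon\downarrow0$. Letting $\varepsilon\downarrow0$, then $R\to\infty$ and $\beta\downarrow0$, completes the proof. ∎
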